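# THE RIEMANNIAN FRANK–WOLFE ORACLE IS NP-HARD ON A BALL AND UNNECESSARY ON STRONGLY CONVEX SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the linear oracle of Riemannian Frank–Wolfe, which asks for a near-global solution of a nonconvex subproblem at each step. We prove that this subproblem is NP-hard to approximate within some constant factor on a single geodesic ball of positive definite matrices. Such a ball is smooth and strongly convex, and its metric projection is explicit. Unless NP = coNP, near-optimal answers have no short certificates either. We then show that strongly convex sets do not require global solutions. Under smooth logarithms, every approximately stationary point of the subproblem attains a fixed fraction of its optimum. On Hadamard manifolds with curvature at least $-\kappa^2$, minimizing one convex Busemann function over an $\alpha$-strongly convex set attains the fraction $2\alpha/(2\alpha+\kappa)$. No method using subexponentially many membership, projection, or Busemann queries improves this order. Either kind of target gives the sublinear, quadratic, and linear Frank–Wolfe rates with feasible iterates, even when each update has an error of first order in the step size. On the balls where the linear oracle is NP-hard, the Busemann target has a closed form.

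## 1 INTRODUCTION

We consider the minimization of a geodesically convex function $F$ over a geodesically convex set $\mathcal C$. At an iterate $x$, Riemannian Frank–Wolfe selects a target by minimizing $\langle\operatorname{grad}F(x),\operatorname{Log}_x q\rangle$ over $q\in\mathcal C$ and follows the geodesic toward it (Weber & Sra, 2023). Stochastic and online variants call the same oracle (Weber & Sra, 2022; Hu et al., 2023). So do the faster analyses on strongly convex sets (Scieur et al., 2026; Chen, 2026).

The subproblem, however, is linear only in the logarithmic chart at $x$, and the image of $\mathcal C$ in that chart need not be convex. A local solver may therefore miss the accuracy that these analyses assume. Anonymous (2026) certifies the numerical update on strongly convex sets but retains this oracle assumption. That work names certified oracles and a weaker progress tolerance among its next steps.

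Geodesic balls supply the main favourable examples. Scieur et al. (2026) show that small balls have convex logarithmic images, and they reduce the oracle on constant-curvature balls to a one-dimensional problem. Optimization on matrix manifolds can be NP-hard (Lai et al., 2025), but that result concerns general polynomial objectives. It does not cover the first-order model of a convex problem on a ball.

Other work replaces linear functions by Busemann functions, which are convex in nonpositive curvature. They support a duality theory (Hirai, 2024), algorithms for the restricted class of horospherically convex objectives (Criscitiello & Kim, 2025), and convex subproblems in difference-of-convex programming (Ferreira et al., 2026). A Busemann model generally fails to bound a geodesically convex objective from below, so the usual Frank–Wolfe argument does not apply to it.

These observations lead to the following question.

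*Can the linear oracle be computed and certified on strongly convex sets, and if it cannot, what should replace it?*

**Contributions.** First, we answer the first half negatively (Section 3). The oracle on one ball of positive definite matrices encodes Max-Cut with a constant gap.

Second, we isolate two properties of a target that suffice for the standard rates (Section 4). Under these properties, the update error may be a fixed fraction of the clearance supplied by strong convexity. No tolerance quadratic in the step size is needed.

Third, we obtain both properties without solving the nonconvex problem globally (Section 5). A local stationarity test suffices on general manifolds. On Hadamard manifolds, a convex subproblem gives an approximation factor of optimal order.

The convergence results concern strongly convex sets and count iterations. Proofs are in Appendix A.

## 2 SETTING AND GEOMETRY

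Let $\mathcal M$ be a complete, connected, finite-dimensional Riemannian manifold with distance $d$.

**Assumption 2.1** (set and objective)**.** The set $\mathcal C$ is compact, with diameter $D>0$. Any $x,y\in\mathcal C$ have a unique minimizing geodesic $\gamma_{xy}:[0,1]\to\mathcal M$, and it lies in $\mathcal C$. Its initial velocity is $\operatorname{Log}_x y$. The objective is $C^2$ near $\mathcal C$, and $0\preceq\operatorname{Hess}F\preceq L$ on $\mathcal C$ for some $L>0$.

**Definition 2.2** (strongly convex set; Scieur et al., 2026)**.** For $\alpha>0$, the set $\mathcal C$ is *$\alpha$-strongly convex* if
$$\overline B\big(\gamma_{xy}(t),\,\alpha t(1-t)d^2(x,y)\big)\subseteq\mathcal C\qquad(x,y\in\mathcal C,\ 0\le t\le1).\tag{1}$$

We write the oracle as a maximization, with value
$$\Gamma(x,u):=\max_{q\in\mathcal C}\langle u,\operatorname{Log}_x q\rangle\ge0\qquad(x\in\mathcal C,\ u\in T_x\mathcal M).$$
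Convexity gives $F(x)-\min_{\mathcal C}F\le\Gamma(x,-\operatorname{grad}F(x))$.

A Hadamard manifold is complete, simply connected, and nonpositively curved. It satisfies
$$d^2(p,\gamma_{xy}(t))\le(1-t)d^2(p,x)+t\,d^2(p,y)-t(1-t)d^2(x,y)\tag{2}$$
(Bridson & Haefliger, 1999). Taking $p$ to be the centre shows that a ball of radius $\rho$ is $1/(2\rho)$-strongly convex.

Our main example is the space $\mathcal P_n$ of real positive definite $n\times n$ matrices, with
$$\|V\|_X=\|X^{-1/2}VX^{-1/2}\|_F,\qquad d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F.$$
It is a Hadamard manifold with curvature in $[-\frac12,0]$. Congruences and inversion are isometries, and $\operatorname{Log}_I Y=\log Y$.

## 3 HARDNESS OF THE ORACLE ON A BALL

For $\mathcal C=\overline B(X_c,\rho)\subset\mathcal P_n$ containing $I$, the oracle value is
$$\Gamma(I,S)=\max\{\operatorname{tr}(S\log Y):d(Y,X_c)\le\rho\}.\tag{3}$$

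**Theorem 3.1** (constant-factor hardness)**.** *There is an absolute constant $c>0$ for which the following problem is NP-hard. The input consists of an integer $\rho$ written in unary, a diagonal integer matrix $X_c\succ0$ with $d(I,X_c)<\rho$, a rational symmetric matrix $S$, and a rational $t>0$. The task is to distinguish*
$$\Gamma(I,S)\ge(1+c)t\qquad\text{from}\qquad\Gamma(I,S)\le t.$$

**Corollary 3.2** (no accurate oracle and no certificate)**.**

*(i) Unless P = NP, no polynomial-time algorithm always returns a feasible point of (3) with value at least $\Gamma(I,S)/(1+c/2)$.*

*(ii) Unless NP = coNP, no polynomial-time verifier accepts a polynomial-length certificate whenever $\Gamma(I,S)\le t$ while accepting none when $\Gamma(I,S)\ge(1+c)t$.*

The matrix $S$ is the negative gradient at $I$ of $F=\frac12d^2(\cdot,e^S)$. The minimizer of this $F$ over the ball is an explicit point on the geodesic from $X_c$ to $e^S$. Thus a problem solvable in closed form can have an NP-hard Frank–Wolfe step.

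**The construction.** Take symmetric weights $w_{ij}\in\{0,\dots,W\}$ on $[n]$, not all zero, with $w_{ii}=0$. Define
$$\operatorname{TV}(z):=\sum_{i<j}w_{ij}|z_i-z_j|,\qquad Z:=\max_{\|z\|_2\le1}\operatorname{TV}(z).$$
Let $1/\varepsilon$ be a positive integer, and put $a_i:=i+1/\varepsilon$ and $A:=\operatorname{diag}(a)$. Let $B_{ij}$ be $\sqrt{2w_{ij}|i-j|}$ rounded down to a multiple of $\varepsilon$. Let $\Delta$ be diagonal with $\Delta_{ii}:=\sum_{j<i}w_{ij}-\sum_{j>i}w_{ij}$. Set
$$S:=-A+\varepsilon B+\varepsilon^2\Delta,\qquad \tau:=\varepsilon^{-11}\log2,\qquad X_c:=e^{\tau A},\tag{4}$$
and choose an integer $\rho\in[\tau\|a\|+1,\ \tau\|a\|+3]$.

**Proposition 3.3** (the oracle computes a graph norm)**.** *There is $c_1$, depending only on $W$, such that for $\varepsilon\le n^{-c_1}$ the instance (4) satisfies*
$$\Big|\frac{\Gamma(I,S)}{\tau\varepsilon^4}-\frac{Z^2}{2}\Big|\le n^{c_1}\varepsilon.$$

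The proof exploits a mismatch between distance and logarithm at large scale. Start from $Y=e^{\tau\operatorname{diag}(z)}$ with $z_i>z_j$, and tilt the eigenvector $e_i$ toward $e_j$. If $j>i$, the distance to $X_c$ barely changes. If $j<i$, it increases at order $\tau$. The objective registers either tilt, and the best free tilt earns a multiple of $w_{ij}(z_i-z_j)_+$. The matrix $\Delta$ symmetrizes these gains into $\operatorname{TV}(z)$, and the constraint charges $\frac12\|z\|^2$. The main work is to exclude better points with arbitrary eigenvectors.

## 4 CONVERGENCE WITH ADMISSIBLE TARGETS

We replace near-optimality by the following requirement.

**Definition 4.1** (admissible target)**.** Let $0<\theta\le1$ and $0<\sigma\le\alpha$. For $x\in\mathcal C$ and a unit vector $u\in T_x\mathcal M$, a point $q\in\mathcal C$ is *$(\theta,\sigma)$-admissible* if
$$\langle u,\operatorname{Log}_x q\rangle\ge\max\{\theta\,\Gamma(x,u),\ \sigma\,d^2(x,q)\}.$$

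The first bound is a multiplicative oracle guarantee, as in Lacoste-Julien et al. (2013). The second is a scaling inequality.

**Algorithm 1** (inexact Frank–Wolfe with admissible targets)**.** Start from $x_0\in\mathcal C$. For $k=0,1,\dots$:

1. Put $G_k:=\|\operatorname{grad}F(x_k)\|$, and stop if $G_k=0$. Put $u_k:=-\operatorname{grad}F(x_k)/G_k$.
2. Choose a $(\theta,\sigma)$-admissible $q_k$ for $(x_k,u_k)$. Put $d_k:=d(x_k,q_k)$ and $s_k:=\langle u_k,\operatorname{Log}_{x_k}q_k\rangle$, and stop if $s_k=0$.
3. Put $\eta_k:=\min\{\frac12,\ G_ks_k/(2Ld_k^2)\}$.
4. Accept any $x_{k+1}\in\mathcal M$ with
$$d\big(x_{k+1},\gamma_{x_kq_k}(\eta_k)\big)\le\tfrac{\sigma}{4}\,\eta_k(1-\eta_k)d_k^2.\tag{5}$$

Write $h_k:=F(x_k)-\min_{\mathcal C}F$.

**Theorem 4.2** (feasibility and rates)**.** *Let Assumption 2.1 hold and let $\mathcal C$ be $\alpha$-strongly convex.*

*(i) Feasibility and descent. All iterates are feasible, and the algorithm stops only at a minimizer. Moreover,*
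$$h_{k+1}\le h_k-\tfrac34\eta_kG_ks_k+L\eta_k^2d_k^2.\tag{6}$$
*These conclusions hold for any choice of $\eta_k\in[0,1]$.*

*(ii) Rates. With the stated steps, suppose $h_K>\varepsilon>0$ and put $\Lambda:=\log(h_0/\varepsilon)$. Then*
$$K\le\frac8\theta\cdot\begin{cases}\Lambda+\dfrac{LD}{\sigma\varepsilon}&\text{always},\\[2mm]\Lambda+\dfrac{\sqrt2\,L}{\sigma\sqrt{\mu\varepsilon}}&\text{if }\operatorname{Hess}F\succeq\mu>0\text{ on }\mathcal C,\\[2mm]\Lambda\max\Big\{1,\dfrac{L}{\sigma\nu}\Big\}&\text{if }\|\operatorname{grad}F\|\ge\nu>0\text{ on }\mathcal C.\end{cases}$$

The faster regimes are those of Levitin & Polyak (1966) and Garber & Hazan (2015), whose recurrence we follow. Using (1) as an error budget is due to Anonymous (2026), whose numerical rule also requires an error of order $\eta_k^2d_k^2$. Rule (5) drops that requirement, because the scaling inequality lets the linear decrease absorb the error.

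## 5 GEOMETRY OF ADMISSIBLE TARGETS

**Stationary targets.** Suppose that any two points of some open neighbourhood of $\mathcal C$ have a unique minimizing geodesic, and that $(x,y)\mapsto\operatorname{Log}_xy$ is smooth there. For $x\in\mathcal C$ and a unit vector $u$, put $\psi(y):=\langle u,\operatorname{Log}_xy\rangle$. The differential of $\operatorname{Log}_x$ is invertible, and $\operatorname{Hess}\psi(x)=0$. Compactness therefore gives $m\in(0,1]$ and $H>0$, independent of $x$ and $u$, with
$$\|\operatorname{grad}\psi(y)\|\ge m,\qquad\|\operatorname{Hess}\psi(y)\|\le H\,d(x,y)\qquad(y\in\mathcal C).\tag{7}$$
The normal cone is $N_{\mathcal C}(q):=\{v:\langle v,\operatorname{Log}_qy\rangle\le0\text{ for all }y\in\mathcal C\}$.

**Theorem 5.1** (stationarity suffices)**.** *Let $\mathcal C$ satisfy Assumption 2.1, be $\alpha$-strongly convex, and have such a neighbourhood. Put*
$$\sigma:=\alpha m/2,\qquad r:=\min\{D,\sigma/H\},\qquad\theta:=\sigma r^2/D.$$
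*Then $q\in\mathcal C$ is $(\theta,\sigma)$-admissible whenever*
$$\operatorname{dist}\big(\operatorname{grad}\psi(q),N_{\mathcal C}(q)\big)\le\tfrac\sigma2\,d(x,q).\tag{8}$$

Test (8) uses only first-order data at $q$, and it accepts spurious local solutions and saddle points. Its constants can be poor, since $m$ is exponentially small in $D$ on hyperbolic space. The next target avoids this loss.

**Busemann targets.** On a Hadamard manifold, define
$$b(y):=\lim_{t\to\infty}\big[d(y,\operatorname{Exp}_x(tu))-t\big],\qquad b^\star:=\min_{\mathcal C}b\le0.$$
The function $b$ is geodesically convex. In Euclidean space it equals $-\psi$, so minimizing it recovers the classical oracle.

**Theorem 5.2** (a convex replacement for the oracle)**.** *Let $\mathcal M$ be a Hadamard manifold with curvature at least $-\kappa^2$, where $\kappa\ge0$. Let $\mathcal C$ be compact and $\alpha$-strongly convex, and put $\theta_0:=2\alpha/(2\alpha+\kappa)$. Then*
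$$\theta_0\,\Gamma(x,u)\le-b^\star\le\Gamma(x,u).\tag{9}$$
*A minimizer of $b$ over $\mathcal C$ is $(\theta_0,\alpha)$-admissible. Every $q\in\mathcal C$ with $b(q)\le b^\star/2$ is $(\theta_0/2,\alpha/6)$-admissible.*

Thus a convex subproblem solved to constant relative accuracy supports all the rates of Theorem 4.2. Inequality (9) also gives the stopping certificate $h_k\le G_k|b^\star|/\theta_0$.

**Corollary 5.3** (closed form on matrix balls)**.** *Let $\mathcal C=\overline B(X_c,\rho)\subset\mathcal P_n$. Write $x=QQ^\top$ and $u=Q\Sigma Q^\top$, with $\Sigma$ diagonal and nonincreasing. Factor $Q^{-1}X_cQ^{-\top}=RR^\top$ with $R$ upper triangular. Then*
$$q=QR\,e^{\rho\Sigma}R^\top Q^\top$$
*is admissible with $\theta=1/(1+\rho/\sqrt2)$ and $\sigma=1/(2\rho)$.*

For general strongly convex sets, the order of $\theta_0$ cannot be improved.

**Proposition 5.4** (optimal order)**.** *There is an absolute constant $C_0$ with the following property. Let $0<\alpha\le1/C_0$, and fix a point $x$ and a unit vector $u$ in hyperbolic space $\mathbb H^n$ of curvature $-1$, where $n\ge2$. Consider a randomized algorithm making at most $T$ membership, metric-projection, or Busemann-minimization queries. Suppose that, for every compact $\alpha$-strongly convex $\mathcal C\ni x$, it returns with probability at least $\frac12$ a point $q\in\mathcal C$ with $\psi(q)\ge C_0\alpha\,\Gamma(x,u)$. Then $T+1\ge\frac12e^{(n-1)/32}$.*

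## 6 CONCLUSION AND LIMITATIONS

Strong convexity does not make the Riemannian linear oracle tractable, even on a ball. It does make stationary targets and Busemann targets sufficient for convergence.

The hard instances have polynomially large radius and exponentially ill-conditioned centres, and the constant $c$ is small. For matrix balls, the best polynomial-time approximation ratio remains open between $1+c/2$ and $1+\rho/\sqrt2$. We do not claim that Busemann minimization is cheap on every set, and we report no experiments. Whether Busemann targets support an $O(1/k)$ method without strong convexity of the set is also left open.

## A PROOFS

Sections A.1–A.3 prove the hardness results, Section A.4 proves convergence, and Sections A.5–A.7 treat the targets.

### A.1 Subspace estimates

In Sections A.1–A.2, $O(\varepsilon^j)$ denotes a quantity of norm at most $n^C\varepsilon^j$, where $C$ depends only on $W$. Each smallness condition holds once $\varepsilon\le n^{-c_1}$ with $c_1$ large enough.

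For $J\subseteq[n]$, write $a(J):=\sum_{i\in J}a_i$ and $\operatorname{cut}(J):=\operatorname{TV}(\mathbf 1_J)$. Edges inside $J$ cancel in $\sum_{i\in J}\Delta_{ii}$, so
$$\sum_{i\in J}\Delta_{ii}+\sum_{i\in J,\ j\notin J,\ j>i}2w_{ij}=\operatorname{cut}(J).\tag{10}$$
In particular, $\operatorname{tr}\Delta=0$ and $\operatorname{tr}S=-a([n])$.

Let $\emptyset=J_0\subset\dots\subset J_n=[n]$ be a maximal chain, and let $\lambda_1\ge\dots\ge\lambda_n$. If $z$ takes the value $\lambda_k$ on $J_k\setminus J_{k-1}$, then summing edge by edge gives
$$\sum_{k=1}^{n-1}(\lambda_k-\lambda_{k+1})\operatorname{cut}(J_k)=\operatorname{TV}(z).\tag{11}$$

**Lemma A.1** (tilted coordinate subspaces)**.** *Let $P$ project orthogonally onto the graph of a map $T:\mathbb R^J\to\mathbb R^{J^c}$ with $T=O(\varepsilon)$. Then*
$$\operatorname{tr}(SP)+a(J)=\varepsilon^2\sum_{i\in J}\Delta_{ii}+\sum_{i\in J,\ j\notin J}\big[2\varepsilon B_{ij}T_{ji}-(j-i)T_{ji}^2\big]+O(\varepsilon^3).$$

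*Proof.* In the splitting $\mathbb R^J\oplus\mathbb R^{J^c}$,
$$P=\begin{pmatrix}I\\T\end{pmatrix}(I+T^\top T)^{-1}\begin{pmatrix}I&T^\top\end{pmatrix}=\begin{pmatrix}I-T^\top T&T^\top\\T&TT^\top\end{pmatrix}+O(\varepsilon^3).$$
The scalar part $\varepsilon^{-1}I$ of $A$ contributes exactly $|J|/\varepsilon$ to $\operatorname{tr}(AP)$. Insert the expansion into the remaining terms, and use that $B$ has zero diagonal. □

For $j>i$, the bracket is largest at $T_{ji}=\varepsilon B_{ij}/(j-i)$, where it equals
$$\varepsilon^2B_{ij}^2/(j-i)=2\varepsilon^2w_{ij}+O(\varepsilon^3).\tag{12}$$

Put $\beta:=\varepsilon^{-4}$. For $P=UU^\top$, where $U$ has $k$ orthonormal columns, define
$$\Phi(P):=\operatorname{tr}(SP)-\beta^{-1}\log\det(U^\top e^{-\beta A}U).$$
Note that $\Phi(I)=0$.

**Lemma A.2** (arbitrary subspaces)**.** *If $\Phi(P)>0$, then $J:=\{i:P_{ii}>\frac12\}$ has $k$ elements and*
$$\Phi(P)\le\varepsilon^2\operatorname{cut}(J)+O(\varepsilon^3).$$

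*Proof. A random subset.* For $|K|=k$, let $p_K$ be the squared minor of $U$ on the rows $K$. By Cauchy–Binet, these numbers form a probability distribution, and
$$\det(U^\top e^{-\beta A}U)=\sum_Kp_Ke^{-\beta a(K)}.$$
The random set $K$ is determinantal (Lyons, 2003). That is, $\Pr(i\in K)=P_{ii}$ and $\Pr(i,j\in K)=P_{ii}P_{jj}-P_{ij}^2$ for $i\ne j$. Since $P_{ii}(1-P_{ii})=\sum_{j\ne i}P_{ij}^2$, it follows that
$$\mathbb E\,a(K)=\operatorname{tr}(AP),\qquad\operatorname{Var}a(K)=\sum_{i<j}(j-i)^2P_{ij}^2.\tag{13}$$

Let $a_\ast$ be the least value of $a(K)$ among the sets with $p_K\ge2^{-n}\varepsilon^4$. Keeping one such term in the determinant gives
$$\Phi(P)\le\operatorname{tr}(SP)+a_\ast+\varepsilon^4\log(2^n\varepsilon^{-4})=\operatorname{tr}(SP)+a_\ast+O(\varepsilon^3).\tag{14}$$

*Localization.* Put $E:=\mathbb E|a(K)-a_\ast|$. We have $|a(K)-a_\ast|\le n^2$ and $\Pr(a(K)<a_\ast)\le\varepsilon^4$. By (13),
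$$\operatorname{tr}(AP)-a_\ast\ge E-2n^2\varepsilon^4,\qquad\sum_{i<j}P_{ij}^2\le n^2E.$$
Because $B$ has zero diagonal, (14) now yields
$$0<\Phi(P)\le O(\varepsilon)\sqrt E+O(\varepsilon^2)-E.$$
Hence $E=O(\varepsilon^2)$. The off-diagonal entries of $P$ are then $O(\varepsilon)$, and $P_{ii}(1-P_{ii})=O(\varepsilon^2)$. Thus $P$ is within $O(\varepsilon)$ of the coordinate projection onto $\mathbb R^J$. In particular, $|J|=k$, and the range of $P$ is the graph of some $T=O(\varepsilon)$.

*One-sided tilts.* For this graph, $p_J=1/\det(I+T^\top T)\ge\frac12$. Since $E<\frac12$ and $a(J)-a_\ast$ is an integer, we have $a_\ast=a(J)$.

Exchanging $i\in J$ for $j\notin J$ gives a set of probability $p_JT_{ji}^2$. If $j<i$, that set has $a$-value below $a_\ast$, so its probability is below $\varepsilon^4$. Hence $T_{ji}=O(\varepsilon^2)$, and these pairs contribute $O(\varepsilon^3)$ in Lemma A.1. Bound the other pairs by (12). Equations (10) and (14) give the claim. □

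### A.2 Proof of Proposition 3.3

*Upper bound.* Let $Y=e^{\tau V}$ be feasible. Write $V=U\operatorname{diag}(\lambda)U^\top$ with $U$ orthogonal and $\lambda$ nonincreasing. Let $U_k$ consist of the first $k$ columns of $U$, and put $P_k:=U_kU_k^\top$. Define $y\in\mathbb R^n$ by
$$y_1+\dots+y_k=-\beta^{-1}\log\det(U_k^\top e^{-\beta A}U_k).$$

We use the classical Iwasawa projection $\varpi:\mathcal P_n\to\mathbb R^n$. The $k$th partial sum of $\varpi(X)$ is the logarithm of the $k$th leading principal minor of $X$. If $X=CC^\top$ with $C$ lower triangular, then $D\varpi(X)[\dot X]$ is the diagonal of $C^{-1}\dot XC^{-\top}$. Hence $\varpi$ is 1-Lipschitz. Applying it to $U^\top Y^{-1}U$ and $U^\top e^{-\beta A}U$ gives
$$d^2(Y,e^{\beta A})\ge\|\tau\lambda-\beta y\|^2\ge\tau^2\|\lambda\|^2-2\tau\beta\langle\lambda,y\rangle.$$

The point $e^{\beta A}$ lies at parameter $t=\beta/\tau$ on the geodesic from $I$ to $X_c$. By (2),
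$$d^2(Y,e^{\beta A})\le(1-t)\tau^2\|\lambda\|^2+t\rho^2-t(1-t)\tau^2\|a\|^2.$$
Combine the two bounds and divide by $2\tau\beta$. Since $\|a\|=O(\varepsilon^{-1})$,
$$\tfrac12\|\lambda\|^2-\langle\lambda,y\rangle\le\frac{\rho^2-\tau^2\|a\|^2}{2\tau^2}+\frac{\beta\|a\|^2}{2\tau}=O(\varepsilon^5).\tag{15}$$

For each $k$ with $\Phi(P_k)>0$, Lemma A.2 supplies a set $J_k$ of size $k$. These sets are nested, because the diagonal entries of $P_k$ are nondecreasing in $k$. Extend them to a maximal chain. Cuts are nonnegative, so $\Phi(P_k)\le\varepsilon^2\operatorname{cut}(J_k)+O(\varepsilon^3)$ now holds for every $k$. Summation by parts, $\Phi(I)=0$, and (11) give
$$\operatorname{tr}(SV)+\langle\lambda,y\rangle=\sum_{k=1}^{n-1}(\lambda_k-\lambda_{k+1})\Phi(P_k)\le\big(\varepsilon^2Z+O(\varepsilon^3)\big)\|\lambda\|.$$
Adding (15) and maximizing over $\|\lambda\|$ yields
$$\operatorname{tr}(SV)\le\tfrac12\varepsilon^4Z^2+O(\varepsilon^5).$$

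*Lower bound: eigenvalues.* Choose $z^\ast$ with $\|z^\ast\|=Z$ and $\operatorname{TV}(z^\ast)=Z^2$. Its entries sum to zero, since otherwise subtracting their mean would preserve $\operatorname{TV}$ and reduce the norm. For $z=\varepsilon^2z^\ast+\xi\mathbf 1$,
$$\langle z,a\rangle-\tfrac12\|z\|^2=\Big(\varepsilon^2\sum_ii\,z_i^\ast-\tfrac12\varepsilon^4Z^2\Big)+\xi\,a([n])-\tfrac n2\xi^2.$$
The first term is $O(\varepsilon^2)$, and $a([n])\ge n/\varepsilon$. The intermediate value theorem gives a root $\xi=O(\varepsilon^3)$. For this choice,
$$\|z-a\|=\|a\|,\qquad\langle z,a\rangle=\tfrac12\varepsilon^4Z^2+O(\varepsilon^6),\qquad\operatorname{TV}(z)=\varepsilon^2Z^2.\tag{16}$$

*Lower bound: feasibility.* Order the indices so that $z$ is nonincreasing, and write $i\prec j$ if $i$ comes before $j$. Put $M:=I+N$, where
$$N_{ji}:=\begin{cases}\varepsilon B_{ij}/(j-i)&\text{if }i<j\text{ and }i\prec j,\\0&\text{otherwise.}\end{cases}$$
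Gram–Schmidt in the order $\prec$ gives $M=UR$. Here $U$ is orthogonal, $R=I+O(\varepsilon)$, and $R_{ij}=0$ whenever $j\prec i$. Put $\hat z:=\operatorname{diag}(z)$ and $V:=U\hat zU^\top$.

In each of the conjugates
$$e^{-\tau\hat z/2}Re^{\tau\hat z/2},\qquad e^{-\tau A/2}Me^{\tau A/2},$$
every nonzero off-diagonal entry is multiplied by a factor at most one. Both matrices are therefore $I+O(\varepsilon)$. Congruence invariance gives
$$d(e^{\tau V},Me^{\tau\hat z}M^\top)=O(\varepsilon),\qquad d(Me^{\tau A}M^\top,X_c)=O(\varepsilon),$$
$$d(Me^{\tau\hat z}M^\top,Me^{\tau A}M^\top)=\tau\|z-a\|=\tau\|a\|.$$
Thus $d(e^{\tau V},X_c)\le\tau\|a\|+1\le\rho$.

*Lower bound: value.* Let $J_k$ contain the first $k$ indices in the order $\prec$, and let $P_k$ project onto the span of the corresponding columns of $U$. This span is that of the same columns of $M$, so it is the graph of
$$T=N_{J_k^c,J_k}(I+N_{J_k,J_k})^{-1}=N_{J_k^c,J_k}+O(\varepsilon^2).$$
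Every $i\in J_k$ precedes every $j\notin J_k$. Lemma A.1, (12), and (10) therefore give
$$\operatorname{tr}(SP_k)=-a(J_k)+\varepsilon^2\operatorname{cut}(J_k)+O(\varepsilon^3).$$
Sum by parts, and use (11), (16), and $z=O(\varepsilon^2)$:
$$\operatorname{tr}(SV)=-\langle z,a\rangle+\varepsilon^2\operatorname{TV}(z)+O(\varepsilon^5)=\tfrac12\varepsilon^4Z^2+O(\varepsilon^5).$$
Multiplying the upper and lower bounds by $\tau$ completes the proof. □

### A.3 Proofs of Theorem 3.1 and Corollary 3.2

We use the following consequence of Berman & Karpinski (1999). There is $\delta_0>0$ such that, given a graph with $n_0$ vertices and maximum degree three and a threshold $r\in[0,3n_0/2]$, it is NP-hard to distinguish $\mathrm{mc}\ge r+\delta_0n_0$ from $\mathrm{mc}\le r$. Here $\mathrm{mc}$ is the size of a maximum cut.

Fix an integer $W\ge3/\delta_0$. Give the original edges weight one, and attach a new leaf to each vertex by an edge of weight $W$. Thus $n=2n_0$. Writing each absolute value as a maximum over signs gives
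$$Z=\max_{s_{ij}=\pm1}\Big\|\sum_{i<j}s_{ij}w_{ij}(e_i-e_j)\Big\|.$$

A choice of signs orients the original edges, producing net out-degrees $o_v\in[-3,3]$. It also assigns a sign $s_v$ to each leaf edge. The squared norm is
$$\sum_v\big[W^2+(Ws_v+o_v)^2\big]=2n_0W^2+2W\sum_vs_vo_v+\sum_vo_v^2.$$
For fixed $(s_v)$, the maximum of $\sum_vs_vo_v$ over orientations is twice the size of the cut defined by $(s_v)$. Therefore
$$0\le Z^2-2n_0W^2-4W\,\mathrm{mc}\le9n_0.$$

Put $t_0:=2n_0W^2+4Wr+9n_0$. If $\mathrm{mc}\le r$, then $Z^2\le t_0$. In the other case,
$$Z^2\ge t_0+3n_0\ge(1+3c)t_0,\qquad c:=\frac1{2W^2+6W+9}.$$

Take $\varepsilon=n^{-c_2}$ for a sufficiently large fixed integer $c_2$. Let $t$ be a sufficiently close rational approximation of $(1+c)\tau\varepsilon^4t_0/2$. Proposition 3.3 gives $\Gamma(I,S)\le t$ in the first case and $\Gamma(I,S)\ge(1+c)t$ in the second.

The diagonal entries of $X_c$ are the integers $2^{a_i/\varepsilon^{11}}$, which have polynomially many bits. The radius is polynomially bounded and exceeds $d(I,X_c)=\tau\|a\|$. The reduction therefore runs in polynomial time, which proves the theorem.

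For Corollary 3.2(i), evaluating the returned point to additive accuracy $ct/10$ would separate the two cases. For (ii), the verifier would place the complement of an NP-complete problem in NP. □

### A.4 Proof of Theorem 4.2

(i) Feasibility follows from (1), (5), and $\sigma\le\alpha$. A point with $G_k=0$ is optimal. Otherwise, convexity and admissibility give $G_ks_k\ge\theta h_k$, which justifies the second stopping test.

Drop the index $k$, and put $z:=\gamma_{xq}(\eta)$ and $e:=d(x_{k+1},z)$. Since $\sigma d^2\le s\le d$, we have $e\le\eta s/4\le\eta d/4$. The Hessian bound along feasible geodesics gives
$$F(z)\le F(x)-\eta Gs+\tfrac L2\eta^2d^2,\qquad\|\operatorname{grad}F(z)\|\le G+L\eta d.$$
Applying it once more from $z$ to $x_{k+1}$ yields
$$F(x_{k+1})-F(x)\le-\eta Gs+Ge+\tfrac L2(\eta d+e)^2\le-\tfrac34\eta Gs+L\eta^2d^2.$$

(ii) The stated step satisfies $L\eta d^2\le Gs/2$ and $\eta\ge\frac12\min\{1,\sigma G/L\}$. Hence (6) gives
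$$h_{k+1}\le\Big(1-\frac\theta8\min\Big\{1,\frac{\sigma G_k}{L}\Big\}\Big)h_k.$$
The third bound follows directly. For the others, at most $8\Lambda/\theta$ of the first $K$ steps have $\sigma G_k\ge L$.

Convexity gives $G_k\ge h_k/D$, so each remaining step increases $1/h_k$ by at least $\theta\sigma/(8LD)$. Under strong convexity, $G_k^2\ge2\mu h_k$, so each such step increases $h_k^{-1/2}$ by at least $\theta\sigma\sqrt{2\mu}/(16L)$. Since $h_k$ is nonincreasing and $h_K>\varepsilon$, the first two bounds follow. □

### A.5 Proof of Theorem 5.1

*Margin.* We first recall the margin inequality of Anonymous (2026, Theorem 5.1(i)), with a short proof for the present setting:
$$\langle v,\operatorname{Log}_qy\rangle\le-\alpha\|v\|\,d^2(q,y)\qquad(v\in N_{\mathcal C}(q),\ y\in\mathcal C).\tag{17}$$
Take $\|v\|=1$, transport $v$ to $\gamma_{qy}(t)$, and move in that direction by $\alpha t(1-t)d^2(q,y)$. The resulting point is feasible by (1). Its logarithm at $q$ is $t(\operatorname{Log}_qy+\alpha d^2(q,y)v)+o(t)$. Pairing with $v$ and letting $t\to0$ proves (17).

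If $d(q,y)=D$, then $-\operatorname{Log}_qy\in N_{\mathcal C}(q)$, so (17) gives $\alpha D\le1$.

*Scaling.* Put $d:=d(x,q)$, $s:=\psi(q)$, and $w:=\operatorname{grad}\psi(q)$. Choose $v\in N_{\mathcal C}(q)$ with $\|w-v\|\le\sigma d/2\le m/4$. Then $\alpha\|v\|\ge3\sigma/2$. By (17),
$$\langle w,\operatorname{Log}_qy\rangle\le\tfrac\sigma2\,d\,\ell-\tfrac32\sigma\ell^2\qquad(y\in\mathcal C,\ \ell=d(q,y)).\tag{18}$$
As in the exact-oracle argument of Anonymous (2026), differentiating $\psi(\gamma_{qx}(t))=(1-t)s$ gives $\langle w,\operatorname{Log}_qx\rangle=-s$. Taking $y=x$ in (18) yields $s\ge\sigma d^2$.

*Approximation.* If $d>r$, then $s\ge\sigma r^2\ge\theta\,\Gamma(x,u)$, because $\Gamma(x,u)\le D$.

Suppose $d\le r$. Let $q^\ast$ maximize $\psi$, and put $y:=\gamma_{xq^\ast}(r/D)$. Then $d(x,y)\le r$ and $\psi(y)=(r/D)\Gamma(x,u)$. The geodesic from $q$ to $y$ stays within $2r$ of $x$, so $\|\operatorname{Hess}\psi\|\le2\sigma$ along it by (7). Taylor's formula and (18) give
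$$\psi(y)\le s+\tfrac\sigma2(d\ell-\ell^2)\le s+\tfrac\sigma8d^2\le\tfrac98s.$$
Thus $s\ge\frac{8r}{9D}\Gamma(x,u)\ge\theta\,\Gamma(x,u)$, since $\sigma r\le\frac12$. □

### A.6 Proofs of Theorem 5.2 and Corollary 5.3

We use standard properties of Busemann functions (Heintze & Im Hof, 1977; Bridson & Haefliger, 1999, Chapter II.8). The function $b$ is $C^2$ and 1-Lipschitz, with
$$b(x)=0,\qquad\operatorname{grad}b(x)=-u,\qquad0\preceq\operatorname{Hess}b\preceq\kappa.$$
From every point there is a unique ray asymptotic to $\operatorname{Exp}_x(tu)$, and $b$ decreases at unit rate along it.

Let $y\in\mathcal C$. Following that ray from $\gamma_{xy}(t)$ for the distance allowed by (1) gives
$$b^\star\le b(\gamma_{xy}(t))-\alpha t(1-t)d^2(x,y).\tag{19}$$
The Hessian bound gives $b(\gamma_{xy}(t))\le-t\psi(y)+\frac\kappa2t^2d^2(x,y)$. The two quadratic terms cancel at $t=\theta_0$. This is the balance behind the retraction cap of Anonymous (2026). Hence $-b^\star\ge\theta_0\psi(y)$ for every $y\in\mathcal C$. Convexity gives $\psi\ge-b$, which completes (9) and proves both approximation claims.

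For scaling, put $y=q$ in (19) and use $b(\gamma_{xq}(t))\le t\,b(q)$:
$$\alpha t(1-t)d^2(x,q)\le t\,b(q)-b^\star.$$
If $b(q)=b^\star$, divide by $1-t$ and let $t\to1$ to obtain $\alpha d^2(x,q)\le-b(q)\le\psi(q)$. If $b(q)\le b^\star/2$, take $t=\frac12$ to obtain $\alpha d^2(x,q)\le-6b(q)\le6\psi(q)$. This proves the theorem.

For the corollary, the ray from $x$ in direction $u$ is $Qe^{t\Sigma}Q^\top$. The curve $QRe^{t\Sigma}R^\top Q^\top$ is a unit-speed ray from $X_c$. The two rays are asymptotic, because $e^{-t\Sigma/2}R^{\pm1}e^{t\Sigma/2}$ stay bounded for $t\ge0$. Thus $b(q)=b(X_c)-\rho$, which is the minimum over the ball since $b$ is 1-Lipschitz. Apply the theorem with $\alpha=1/(2\rho)$ and $\kappa=1/\sqrt2$. □

### A.7 Proof of Proposition 5.4

We use the standard hidden-cap argument, with a construction that preserves strong convexity. All constants in this section are absolute. Let $\mathcal B:=\overline B(x,2)$, and let $p:=\operatorname{Exp}_x(\ell e)$ for a unit vector $e$ and some $\ell\ge1$.

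*One supporting set.* Fix a unit vector $\omega$ with $\langle\omega,e\rangle\le\frac12$, and put $z:=\operatorname{Exp}_x(2\omega)$. Consider the half-space
$$\mathcal H:=\{\operatorname{Exp}_x(t\omega'):t\ge0,\ \|\omega'\|=1,\ \langle\omega,\omega'\rangle\tanh t\le\tanh1\}.$$
It contains $p$, because $\tanh1>\frac12$. Put $\delta:=\operatorname{dist}(\cdot,\mathcal H)$ and $f_0:=\sqrt{1+\delta^2}$. The function $f_0$ is convex and 1-Lipschitz.

Outside $\mathcal H$, the Hessian of $\delta$ is $\tanh\delta$ times the identity on $(\operatorname{grad}\delta)^\perp$ and vanishes along $\operatorname{grad}\delta$. Hence $\operatorname{Hess}f_0$ is bounded below by a positive constant on $B(z,\frac12)$.

On $\mathcal B$, the function $f_0$ attains its maximum $\sqrt2$ only at $z$. On $\mathcal B\setminus B(z,\frac14)$, it is therefore smaller by a positive constant. Rotational symmetry about the axis through $x$ and $z$ makes this constant independent of $n$.

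Put $f_1:=[d^2(\cdot,p)-d^2(z,p)]/(2\ell)$. This function is $1/\ell$-strongly convex. On $B(x,3)$, its value, gradient, and Hessian are bounded by constants. Let $0\le\chi\le1$ be a fixed smooth radial cutoff that equals one on $B(z,\frac14)$ and has compact support in $B(z,\frac12)$. For a sufficiently small constant $c_3>0$, the function $f_0-c_3\chi f_1$ is convex, and
$$f:=f_0+c_3(1-\chi)f_1$$
satisfies $f\le\sqrt2$ on $\mathcal B\cup\{p\}$. Moreover, $f$ is $c_3/\ell$-strongly convex.

Let $\mathcal C_\omega:=\{f\le\sqrt2\}$. Its points outside $B(z,\frac12)$ satisfy $c_3f_1\le1$, so it lies within distance $O(\ell)$ of $p$. Hence $f$ is $c_4$-Lipschitz on $\mathcal C_\omega$ for a constant $c_4$. At parameter $t$ of a chord of length $d$,
$$f\le\sqrt2-\frac{c_3}{2\ell}\,t(1-t)d^2.$$
The distance from this point to $\partial\mathcal C_\omega$ is at least the deficit divided by $c_4$. Thus $\mathcal C_\omega$ is $c_5/\ell$-strongly convex, with $c_5:=c_3/(2c_4)$. Since $f=f_0$ near $z$, the outward radial vector at $z$ is normal to $\mathcal C_\omega$.

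*Hiding the direction.* Choose $C_0>\max\{4,8/c_5\}$ and $\ell:=c_5/\alpha$. Let $\mathcal C^e$ be the intersection of all $\mathcal C_\omega$ with $\langle\omega,e\rangle\le\frac12$. This set is compact and $\alpha$-strongly convex, and it contains $\mathcal B$ and $p$.

Every query is a point or an ideal point on a ray $\operatorname{Exp}_x(t\omega)$. If $\langle\omega,e\rangle\le\frac12$, the radial normal at $\operatorname{Exp}_x(2\omega)$ shows that all three oracles answer for $\mathcal C^e$ exactly as they do for $\mathcal B$.

Take $e=\frac14u+\frac{\sqrt{15}}4e'$, with $e'$ uniform on the unit sphere of $u^\perp$. The spherical cap bound (Ball, 1997, Lemma 2.2) gives, for each fixed $\omega$,
$$\Pr\big(\langle\omega,e\rangle>\tfrac12\big)\le\Pr\big(\langle\omega,e'\rangle>\tfrac14\big)\le\exp\big(-(n-1)/32\big).$$

Run the algorithm on $\mathcal B$. Its queries and output determine at most $T+1$ directions, independently of $e'$. Except with probability $(T+1)\exp(-(n-1)/32)$, the run on $\mathcal C^e$ is identical, and its output is either infeasible or in $\mathcal B$. In the latter case its value is at most $2$, whereas
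$$C_0\alpha\,\Gamma(x,u)\ge C_0\alpha\ell/4>2.$$
Success with probability at least $\frac12$ therefore requires $T+1\ge\frac12\exp((n-1)/32)$. □
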